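# EXACT CONDITIONS ON BOUNDED PARAMETERS FOR THE STABILITY OF A DELAYED FORWARD-BACKWARD DYNAMICAL SYSTEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ofoedu, Otika, Araka and Ibeh derived an algorithm for variational inequalities from an implicit dynamical system with measurable inertia $\theta(t)$, step size $\gamma(t)$ and delayed step size $\gamma(t-1)$. We ask which parameters make this system stable, assuming that $\sup\theta<1$ and that $\gamma$ is bounded above and away from zero. The answer depends on one explicit function $\eta$, the residual of an isotonic regression. All trajectories converge weakly, for all solvable monotone Lipschitz problems in Hilbert space, if and only if $\int_0^\infty\eta^2/(1+t)\,dt<\infty$; for constrained problems we assume that the effective steps vary by a factor less than two. All trajectories are bounded, for all quasi-monotone problems with a Minty solution and a Lipschitz constant below an explicit bound, if and only if $\sum_n(\int_n^{n+1}|\eta|)^2<\infty$. For piecewise constant parameters with non-decreasing inertia, these conditions read $\sum(\gamma_{n+1}-\gamma_n)_+^3/n<\infty$ and $\sum(\gamma_{n+1}-\gamma_n)_+^4<\infty$. The unbounded trajectories are constructed in infinite dimension. For periodic parameters, convergence can fail already in the plane.

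2020 *Mathematics Subject Classification.* 34G25, 47H05, 47J20, 47J35.

*Key words and phrases.* Dynamical system, delayed step size, quasi-monotone operator, variational inequality, isotonic regression.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is Lipschitz continuous. The variational inequality problem for $A$ and $C$, and its Minty form, have the solution sets
$$S=\{p\in C:\langle Ap,z-p\rangle\ge0\ \ \forall z\in C\},\qquad S_M=\{p\in C:\langle Az,z-p\rangle\ge0\ \ \forall z\in C\}.$$
One has $S_M\subseteq S$, with equality when $A$ is pseudo-monotone.

For monotone $L$-Lipschitz $A$ with $S\ne\emptyset$, Malitsky and Tam [13] proved weak convergence of the iteration
$$x_{n+1}=P_C\big(x_n-\gamma_nAx_n-\gamma_{n-1}(Ax_n-Ax_{n-1})\big).\tag{1.1}$$
The lagged coefficient $\gamma_{n-1}$ makes their estimates telescope. As a result, the steps may vary arbitrarily in a compact subinterval of $(0,\frac1{2L})$.

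Inertial versions of (1.1) for quasi-monotone operators were studied by Izuchukwu *et al.* [11] and by Ofoedu *et al.* [14]. The latter authors obtained their method by discretizing
$$\dot x(t)+x(t)=P_C\big(\theta(t)\dot x(t)+x(t)-\gamma(t)y(t)-\gamma(t-1)\dot y(t)\big),\qquad y(t)=Ax(t).\tag{1.2}$$
Here $\theta$ and $\gamma$ are only required to be measurable, and the delay $\gamma(t-1)$ stands for the lag in (1.1). The trajectories of (1.2) are not studied in [14].

Two special cases have appeared before. With $\theta=0$ and constant $\gamma$, the system was proposed by Csetnek *et al.* [7, Remark 3]. With $C=H$ and constant $\gamma$, it is the regularized Newton system
$$\lambda(t)\dot x+\dot y+y=0,\qquad \lambda=(1-\theta)/\gamma,\tag{1.3}$$
of Attouch and Svaiter [2]. They treat general maximal monotone operators and allow $\lambda\to0$. The convergence theorems for (1.3) and its variants in [1, 2, 5] take $\lambda$ locally absolutely continuous and impose a sufficient differential condition, such as $\liminf\dot\lambda/\lambda>-1$ or $\dot\lambda\le0$. Bolte and Pauwels [4] found a non-convergent trajectory of the unregularized Newton flow. For generalized monotone operators, a different and explicit system of forward-backward-forward type is studied in [6, 16].

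The freedom enjoyed by the steps in (1.1) suggests three questions.

**Question 1.** Does the delay allow the step size in (1.2) to vary arbitrarily, as the lag does in (1.1)?

**Question 2.** If not, exactly which measurable parameters are admissible?

**Question 3.** Is the answer the same for monotone and for quasi-monotone operators?

We answer them when $\sup\theta<1$ and $\gamma$ is bounded above and away from zero. The answers to Questions 1 and 3 are negative, even for small convergent steps. Question 2 is answered by two necessary and sufficient conditions.

- Theorem 4.8 concerns weak convergence for monotone operators. If $C\ne H$, it requires the effective steps to vary by a factor less than two.
- Theorem 4.9 concerns boundedness for quasi-monotone operators whose Lipschitz constant satisfies (3.5) below.

In particular, for Lipschitz monotone operators and $\lambda$ between two positive constants, the differential conditions for (1.3) are replaced by an exact condition on a merely measurable $\lambda$.

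## 2. PRELIMINARIES

We write $s_+=\max\{s,0\}$, and $P_C$ and $N_C$ for the projection and the normal cone of $C$. The operator $A$ is called

(a) *monotone* if $\langle Az-Az',z-z'\rangle\ge0$,

(b) *$\frac1L$-cocoercive* if $\langle Az-Az',z-z'\rangle\ge\frac1L\|Az-Az'\|^2$,

(c) *pseudo-monotone* if $\langle Az,z'-z\rangle\ge0$ implies $\langle Az',z'-z\rangle\ge0$,

(d) *quasi-monotone* if $\langle Az,z'-z\rangle>0$ implies $\langle Az',z'-z\rangle\ge0$,

in each case for all $z,z'\in H$. A $\frac1L$-cocoercive operator is monotone and $L$-Lipschitz.

**Lemma 2.1** (Opial; see [5]). *Let $\emptyset\ne\Sigma\subseteq H$ and $x:[0,\infty)\to H$. Suppose that $\lim_{t\to\infty}\|x(t)-p\|$ exists for each $p\in\Sigma$, and that all weak sequential cluster points of $x(t)$ as $t\to\infty$ lie in $\Sigma$. Then $x(t)$ converges weakly to a point of $\Sigma$.*

**Lemma 2.2** (Kirszbraun–Valentine [15]). *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

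**Lemma 2.3** (cf. [9]). *Let $x\in C$, $y\in H$ and $d_c=P_C(x-cy)-x$. For $c>0$, $\|d_c\|$ is non-decreasing and $\|d_c\|/c$ is non-increasing in $c$.*

*Proof.* Since $-y-d_c/c\in N_C(x+d_c)$, we have $\langle d_c/c-d_{c'}/c',d_c-d_{c'}\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|d_c\|/c-\|d_{c'}\|/c')(\|d_c\|-\|d_{c'}\|)\le0$. Both claims follow. □

## 3. THE SYSTEM AND THE DEFECT OF ITS PARAMETERS

We always assume that $\theta$ and $\gamma$ are measurable, that $\theta\ge0$ and $\sup\theta<1$, and that $0<\inf\gamma\le\sup\gamma<\infty$. Define the *effective steps*
$$a(t)=\frac{\gamma(t)}{1-\theta(t)},\qquad b(t)=\frac{\gamma(t-1)}{1-\theta(t)}\qquad(t\ge0).$$
Fix constants with $0<m\le a,b\le M$, and put $T=M/m$ and $\omega=\operatorname{ess\,sup}(a-b)_+$.

A *trajectory* is a locally absolutely continuous $x:[0,\infty)\to H$ with $x(0)\in C$ that satisfies (1.2) almost everywhere. Equivalently, $x+\dot x=P_C(x-ay-b\dot y)$, or
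$$\dot x+a(y+\xi)+b\dot y=0,\qquad \xi\in N_C(x+\dot x),\qquad y=Ax.\tag{3.1}$$
Since $x(t)=e^{-t}x(0)+\int_0^te^{s-t}(x+\dot x)\,ds$, a trajectory stays in $C$. Hence
$$D:=\langle\xi,\dot x\rangle\ge0.\tag{3.2}$$
Relations involving derivatives are understood almost everywhere.

Our convergence statements apply to every trajectory. We do not study existence for general Lipschitz $A$, a question raised in [7]. If $A$ is monotone, or $L$-Lipschitz with $LM<1$, existence and uniqueness are routine in two cases.

- Suppose $A$ has a derivative $A'$ that is Lipschitz on bounded sets. Then $\dot x$ is the solution $v$ of the strongly monotone problem $0\in(I+bA'(x))v+aAx+N_C(x+v)$. This solution is Lipschitz in $x$ on bounded sets and has linear growth.
- Suppose $C=H$ and the parameters are piecewise constant. Then on each piece $z=x+bAx$ solves the Lipschitz equation $\dot z=-aA(I+bA)^{-1}z$.

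Now put
$$\Lambda(t)=\int_0^ta,\qquad\Phi=\Lambda-b,\qquad\Psi(t)=\int_0^t\Phi.$$
Let $\Psi_*$ be the greatest convex minorant of $\Psi$ on $[0,\infty)$, and let $\Phi_*$ be its right derivative. Thus $\Phi_*$ is the isotonic regression of $\Phi$ (see [3]). Set
$$\eta=\Phi_*-\Phi,\qquad\psi=\Psi-\Psi_*\ge0,\qquad B=\Lambda-\Phi_*=b-\eta.$$
We call $\eta$ the *defect* of the parameters. It vanishes almost everywhere exactly when $\Phi$ is essentially non-decreasing. For constant $\theta$ and smooth $\gamma$, this means $\dot\gamma(t-1)\le\gamma(t)$. Our two conditions are
$$\int_0^\infty\frac{\eta(t)^2}{1+t}\,dt<\infty\tag{Mon}$$
and
$$\sum_{n\ge0}\eta_n^2<\infty,\qquad\text{where }\eta_n=\int_n^{n+1}|\eta|.\tag{Qua}$$

**Lemma 3.1.** *We have $m\le B\le M$, $|\eta|\le M$ and $\dot\psi=-\eta$. The set $\{\psi>0\}$ is a disjoint union of intervals $I_j=(s_j,t_j)$ of length at most $T$, and $\eta=0$ almost everywhere outside them. If $g\ge0$ is locally absolutely continuous, then*
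$$B(t)g(t)-B(s)g(s)\le\int_s^t(ag+B\dot g)\qquad(s\le t).\tag{3.3}$$
*If $\varphi$ is Lipschitz on $[s_j,t_j]$ and vanishes at both ends, then*
$$\int_{I_j}(a\varphi+b\dot\varphi)=\int_{I_j}\eta\dot\varphi.\tag{3.4}$$

*Proof.* The function $t\mapsto\int_0^t(\Lambda-M)$ is a superlinear convex minorant of $\Psi$ that vanishes at $0$. So $\Psi_*$ is continuous, $\psi(0)=0$, and $\Psi_*$ is not affine on a half-line. On each component $I_j$ of $\{\psi>0\}$, the function $\Psi_*$ is affine, with slope $\mu_j$ say. Hence $I_j$ is bounded.

Since $\psi$ is positive in $I_j$ and zero at its ends,
$$\Lambda(t_j)-M\le\mu_j\le\Lambda(s_j)-m.$$
This gives $t_j-s_j\le T$ and $m\le B\le M$ on $I_j$. Almost everywhere on $\{\psi=0\}$ we have $\dot\psi=0$, so $B=b$. By right continuity, $m\le B\le M$ everywhere.

Inequality (3.3) holds because $B-\Lambda$ is non-increasing. On $I_j$, the function $a\varphi+B\dot\varphi$ is the derivative of $(\Lambda-\mu_j)\varphi$, which gives (3.4). □

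**Lemma 3.2.** (i) *(Qua) implies (Mon).*

(ii) *If $\theta$ and $\gamma$ have a common period, then each of (Mon) and (Qua) is equivalent to $\eta=0$ almost everywhere.*

(iii) *Let $\theta=\theta_n$ and $\gamma=\gamma_n$ on $[n,n+1)$, with $\{\theta_n\}$ non-decreasing. Then*
$$\text{(Mon)}\iff\sum_{n\ge1}\frac{(\gamma_{n+1}-\gamma_n)_+^3}{n}<\infty,\qquad\text{(Qua)}\iff\sum_{n\ge1}(\gamma_{n+1}-\gamma_n)_+^4<\infty.$$

*Proof.* (i) Use $\int_n^{n+1}\eta^2\le M\eta_n$ and the Cauchy–Schwarz inequality.

(ii) Suppose $\Phi$ is not essentially non-decreasing. For some period $T_0$, it then has distance $d>0$ in $L^2(0,T_0)$ from the non-decreasing functions. Since $\Phi(t+T_0)-\Phi(t)$ is constant, $\int_{nT_0}^{(n+1)T_0}\eta^2\ge d^2$ for every $n$. So (Mon) fails, and hence so does (Qua).

(iii) Let $b_n=\gamma_{n-1}/(1-\theta_n)$, $\beta_n=(b_n-b_{n-1})_+$ and $p\in\{1,2\}$. Between integers, $\Phi$ increases at a rate in $[m,M]$. Its downward jump at $n$ is $\beta_n$.

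For $0<h<\beta_n/(4M)$, monotonicity of $\Phi_*$ gives $\eta(n+h)-\eta(n-h)\ge\beta_n/2$. Hence $\int_{n-1/4}^{n+1/4}|\eta|^p$ is at least a constant multiple of $\beta_n^{p+1}$.

Conversely, $\Phi(s_j+)\ge\mu_j\ge\Phi(t_j-)$. With $\beta=\sum_{n\in I_j}\beta_n$, this gives $m(t_j-s_j)\le\beta$ and $|\eta|\le\beta$ on $I_j$. As $I_j$ contains at most $T+1$ integers, $\int_{I_j}|\eta|^p$ is at most a constant multiple of $\sum_{n\in I_j}\beta_n^{p+1}$.

The intervals $I_j$ are disjoint and of length at most $T$. So (Mon) is equivalent to $\sum\beta_n^3/n<\infty$, and (Qua) to $\sum\beta_n^4<\infty$. Finally, $b_n-b_{n-1}$ differs from $(\gamma_{n-1}-\gamma_{n-2})/(1-\theta_n)$ by a summable sequence. □

In the quasi-monotone case we use the following assumptions.

(a.) $S_M\ne\emptyset$.

(b.) $A$ is $L$-Lipschitz, where
$$LM(1+4\omega/m)<1.\tag{3.5}$$

(c.) $\|A(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$, and every zero of $A$ in $C$ lies in $S_M$.

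(d.) $A$ is quasi-monotone.

For constant parameters, (3.5) is $L\gamma+\theta<1$. The second half of (c.) holds if $A$ is pseudo-monotone, or if $A$ has no zero in $C$ as in [14].

## 4. MAIN RESULTS

### 4.1. Weak convergence results

Both proofs start from the energy $\frac12\|x-p\|^2+B\langle y,x-p\rangle$. It is modelled on those of [1, 2], with $B$ in place of $b$.

**Lemma 4.1.** *Let $A$ be monotone with $S\ne\emptyset$, and let (Mon) hold. Suppose that $C=H$ or $M<2m$. Then every trajectory converges weakly to a point of $S$, and*
$$\|x(t)-P_C(x(t)-Ax(t))\|=o(t^{-1/2}).$$

*Proof.* Monotonicity gives $\langle\dot x,\dot y\rangle\ge0$. By (3.1) and (3.2), $\|\dot x\|\le M\|y\|$. Thus $\dot x$, $\dot y$ and $\xi$ are locally bounded. Define $q(t)\in H$ and $\pi(t)\in\mathbb R$ by
$$b\dot q+aq=a\xi,\qquad b\dot\pi+a\pi=a\langle\xi,x+\dot x\rangle,\qquad q(0)=0,\quad\pi(0)=0.$$
For $z\in C$, the function $\pi-\langle q,z\rangle$ solves the same linear equation with a non-negative right-hand side. Therefore
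$$\langle q(t),z\rangle\le\pi(t)\qquad(z\in C,\ t\ge0).\tag{4.1}$$
Put
$$F=y+q,\qquad Q=\pi-\langle q,x\rangle\ge0,\qquad Q_1=\pi-\langle q,x+\dot x\rangle\ge0.$$
Then $\langle q,\dot x\rangle=Q-Q_1$, and
$$\dot x+aF+b\dot F=0,\qquad b\dot Q=aD+bQ_1-(a+b)Q.\tag{4.2}$$
Also $\langle\dot x,\dot F\rangle\ge\langle\dot x,\dot q\rangle=\frac ab(D+Q_1-Q)$. Hence $W=\frac12\|F\|^2+Q/c$, with $c>0$, satisfies
$$\dot W\le-\frac ba\|\dot F\|^2-\frac{(c-a)D+(c-b)Q_1+(a+b-c)Q}{bc}.$$
If $M<2m$, take $c\in(M,2m)$. If $C=H$, then $D=Q=Q_1=0$, and we take $c=1$. In both cases there is $\delta>0$ with
$$\dot W\le-\delta Z,\qquad Z:=\|\dot F\|^2+D+Q+Q_1.\tag{4.3}$$

Fix $p\in S=S_M$. By (4.1),
$$\Gamma:=\langle F,x-p\rangle+Q=\langle y,x-p\rangle+\pi-\langle q,p\rangle\ge0.$$
By (4.2) and Young's inequality, there is a constant $K_1$ such that
$$\begin{aligned}\langle\dot x,x-p\rangle+a\Gamma+B\dot\Gamma&=-\eta\langle\dot F,x-p\rangle+aQ+B\dot Q-aB\|F\|^2-bB\langle F,\dot F\rangle\\&\le|\eta|\,\|\dot F\|\,\|x-p\|-m^2W+K_1Z.\end{aligned}$$
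Let $\varepsilon=m^2/2$, choose $t_0\ge1$ with $\varepsilon\delta t_0\ge2K_1$, and set
$$E=\tfrac12\|x-p\|^2+B\Gamma+\varepsilon(t+t_0)W.$$
Using (3.3) and (4.3), we obtain for $s\le t$
$$\begin{aligned}E(t)-E(s)&\le\int_s^t\Big(-\varepsilon W-\frac{\varepsilon\delta}2(\tau+t_0)\|\dot F\|^2+|\eta|\,\|\dot F\|\,\|x-p\|\Big)d\tau\\&\le\int_s^t\Big(-\varepsilon W+\frac{\eta^2}{\varepsilon\delta(\tau+t_0)}E\Big)d\tau.\end{aligned}$$
By (Mon) and Gronwall's inequality, $E$ is bounded. The same estimate then shows that $E$ has a limit and that $\int_0^\infty W<\infty$. Since $W$ is non-increasing, $tW(t)\to0$. Thus $\Gamma\to0$, and $\lim\|x(t)-p\|$ exists.

For $z\in C$, (4.1) gives
$$\langle Az,z-x\rangle\ge\langle y,z-x\rangle\ge-\|F\|\,\|z-x\|-Q.$$
So all weak cluster points lie in $S_M$, and Lemma 2.1 applies. For $z=P_C(x-y)$ we also have $\langle y,z-x\rangle\le-\|z-x\|^2$. Hence $\|z-x\|^2\le\|F\|^2+2Q=o(1/t)$. □

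**Lemma 4.2.** *Let (a.), (b.) and (Qua) hold. Then every trajectory is bounded and satisfies $\int_0^\infty\|\dot x\|^2<\infty$. If (c.) and (d.) also hold, it converges weakly to a point of $S_M$.*

*Proof.* Put $\lambda=LM<1$, $d=P_C(x-My)-x$ and $\rho=\|d\|$. Since $P_C$ is nonexpansive, $\|\dot x-(P_C(x-ay)-x)\|\le\lambda\|\dot x\|$. Lemma 2.3 therefore gives
$$(1-\lambda)\|\dot x\|\le\rho\le\frac Ma(1+\lambda)\|\dot x\|.\tag{4.4}$$
Moreover $|\dot\rho|\le3\|\dot x\|\le3\rho/(1-\lambda)$. It follows that $v_n=\operatorname{ess\,sup}_{[n,n+1]}\|\dot x\|$ satisfies
$$v_n^2\le K_1\int_n^{n+1}\|\dot x\|^2.\tag{4.5}$$
Here and below, the constants $K_i$ do not depend on $n$.

Fix $p\in S_M$ and let $g=\langle y,x-p\rangle\ge0$. By (3.1),
$$\langle y,\dot x\rangle\le-D-(1-\lambda)\|\dot x\|^2/a.$$
Since $-\langle\xi,x-p\rangle\le D$, we get
$$\langle\dot x,x-p\rangle+ag+b\dot g=-a\langle\xi,x-p\rangle+b\langle y,\dot x\rangle\le\omega D-m(1-\lambda)\|\dot x\|^2/a.$$
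To absorb $\omega D$ we use Fukushima's gap function [8],
$$G=\max_{z\in C}\Big\{\langle y,x-z\rangle-\frac{\|x-z\|^2}{2M}\Big\}=\frac M2\|y\|^2-\frac1{2M}\operatorname{dist}(x-My,C)^2.$$
It satisfies $0\le G\le\|y\|\rho$. By (4.4),
$$\dot G=\langle y,\dot x\rangle+\frac1M\langle d,\dot x-M\dot y\rangle\le-D+\frac{(1+\lambda)^2-(1-\lambda)}a\|\dot x\|^2\le-D+\frac{4\lambda}a\|\dot x\|^2.$$
Let $E=\frac12\|x-p\|^2+Bg+\omega G$. By (3.5), the number $\delta=(m(1-\lambda)-4\omega\lambda)/M$ is positive, and (3.3) yields
$$E(n+1)-E(n)\le\int_n^{n+1}\big(-\delta\|\dot x\|^2+|\eta|\,|\dot g|\big).$$

We have $|\dot g|\le(2L\|x-p\|+\|Ap\|)\|\dot x\|$. Also $\|\dot x\|\le M\|y\|/(1-\lambda)$, so $1+\|x-p\|$ changes by a bounded factor on each unit interval. With (4.5), this gives
$$E(n+1)-E(n)\le-\frac\delta{K_1}v_n^2+K_2\eta_nv_n\sqrt{1+E(n)}\le-\frac\delta{2K_1}v_n^2+K_3\eta_n^2(1+E(n)).$$
By (Qua), $E(n)$ converges and $\sum v_n^2<\infty$. So $x$ is bounded, $\int_0^\infty\|\dot x\|^2<\infty$, and $\rho$ and $G$ tend to $0$.

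The projection inequality gives
$$\langle y,z-x\rangle\ge-\rho\big(\|y\|+\|z-x\|/M\big)\qquad(z\in C).\tag{4.6}$$
Taking $z=p$ shows that $g\to0$. Since $v_n\to0$, it follows that $\lim_{t\to\infty}\|x(t)-p\|$ exists.

The last step is the usual argument for quasi-monotone operators (see [12, 14]). Assume (c.) and (d.), and let $x_i=x(\tau_i)\rightharpoonup w$ with $\tau_i\to\infty$. If $Aw=0$, then $w\in S_M$. Otherwise $\liminf\|Ax_i\|>0$. For $z\in C$ and $\varepsilon>0$, put $z_i=z+\varepsilon Ax_i/\|Ax_i\|$. By (4.6), $\langle Ax_i,z_i-x_i\rangle>0$ for large $i$, and so $\langle Az_i,z_i-x_i\rangle\ge0$. Letting $i\to\infty$ and then $\varepsilon\to0$ gives $\langle Az,z-w\rangle\ge0$, because $A$ is Lipschitz. Thus $w\in S_M$, and Lemma 2.1 applies. □

### 4.2. Construction of divergent trajectories

We first build a solution $(x,y)$ of $\dot x+ay+b\dot y=0$, and then an operator with $Ax(t)=y(t)$. Prescribing an orbit and extending by Lemma 2.2 is the method of Genel and Lindenstrauss [10]. Our curve moves almost tangentially to the spheres about $0$. The radial component of $y$ is positive, which for constant parameters would pull $x$ inward. It oscillates in resonance with $\eta$, however, and the net effect is to push $x$ outward.

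Let $L>0$ be given. In Lemmas 4.3, 4.4 and 4.6, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$ and $M$. We choose $K\ge1$ large in terms of $m,M,L$, and then $\alpha\in(0,1)$ small in terms of $m,M,L,K$.

In $H=L^2(\mathbb R)$, let $c_0(\sigma)$ be the function $s\mapsto(2/\pi)^{1/4}e^{-(s-\sigma)^2}$. Put $c_1=dc_0/d\sigma$ and $c_2=dc_1/d\sigma+c_0$. Then $c_0(\sigma)$ and $c_1(\sigma)$ are orthonormal, $\|dc_1/d\sigma\|=\sqrt3$, $\|c_2\|=\sqrt2$, and
$$\langle c_l(\sigma),c_0(\sigma+\Delta)\rangle=\Delta^lk(\Delta),\qquad k(\Delta)=e^{-\Delta^2/2},\qquad l=0,1,2.\tag{4.7}$$

Let $J=[0,\infty)$ or $J=\mathbb R$, with $a=b=m$ for negative times. A pair of locally Lipschitz functions $u>0$ and $\varphi\ge0$ on $J$ is *admissible* if the following hold:

- $Ku\le\alpha$, $\ K\int_Ju^2\le\alpha$, $\ |\dot u|\le\alpha u$ and $\varphi+|\dot\varphi|\le\alpha u$;
- $\varphi$ vanishes outside $\bigcup I_j$;
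- the *gains* $g_j=-\int_{I_j}\eta\dot\varphi$ are non-negative and have infinite sum.

Given such a pair, put $\kappa=Ku^2+\varphi$ and $h=\kappa-iu\in\mathbb C$. Define real functions $r,\sigma,R$ by
$$\dot r+i\dot\sigma=-\frac{ah+b\dot h}{1+bh},\qquad r(0)=\sigma(0)=0,\qquad R=e^r.\tag{4.8}$$
Then set
$$x=Rc_0(\sigma),\qquad y_0=R\big(\kappa c_0(\sigma)-uc_1(\sigma)\big),\qquad y=y_0+w,$$
where
$$w(t)=\int_{\inf J}^t\exp\Big(-\int_s^t\frac ab\Big)R(s)\dot\sigma(s)u(s)\,c_2(\sigma(s))\,ds.$$
For times $t<t'$, unprimed and primed letters denote values at $t$ and $t'$. We write $\Delta=\sigma'-\sigma$ and $k=k(\Delta)$.

**Lemma 4.3.** *For an admissible pair, $\dot x+ay+b\dot y=0$, $\|x(t)\|\to\infty$ as $t\to\infty$, and $R\le2R'$. Moreover, there is an absolute constant $c_*>0$ such that:*

(i) *$\dot\sigma\asymp u$ and $\dot r=-a\varphi-b\dot\varphi+O(Ku^2)=O(\alpha u)$.*

(ii) *For every $z\in H$,*
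$$|\langle w(t),z\rangle|+|\langle\dot w(t),z\rangle|\lesssim R(t)u(t)^2\sup_{s\in J,\ s\le t}e^{-(t-s)/(2T)}|\langle c_2(\sigma(s)),z\rangle|.$$

(iii) *$y=Ru(-c_1(\sigma)+O(\alpha))$, $\ \|\dot y\|\lesssim R(|\dot u|+|\dot\varphi|+u^2)$ and $\langle y,x\rangle\ge c_*KR^2u^2$.*

(iv) *If $\Delta\ge\frac1{10}$, then*
$$\langle y,x-x'\rangle\ge c_*KR^2u^2+RR'u\Delta k,\qquad\langle y',x'-x\rangle\ge c_*KR'^2u'^2-RR'u'\Delta k.$$

*Proof.* We have $\kappa+|\dot\kappa|\le4\alpha u$. So the right-hand side of (4.8) is $-(ah+b\dot h)+O(u^2)$, which gives (i).

At most two intervals $I_j$ meet $[t,t']$ without being contained in it. Hence (i) and (3.4) give
$$r'-r=\sum_{I_j\subset[t,t']}g_j+O(\alpha).$$
Thus $R\le2R'$ and $\|x\|=R\to\infty$.

For $\zeta\in\mathbb C$, write $[\zeta]=(\operatorname{Re}\zeta)c_0(\sigma)+(\operatorname{Im}\zeta)c_1(\sigma)$. Differentiation gives
$$\dot x=R[\dot r+i\dot\sigma],\qquad\dot y_0=R[\dot h+(\dot r+i\dot\sigma)h]-R\dot\sigma uc_2,\qquad\dot w=-\frac abw+R\dot\sigma uc_2.$$
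Together with (4.8), these yield $\dot x+ay+b\dot y=0$.

The exponential in the definition of $w$ is at most $e^{-(t-s)/T}$. The logarithmic derivative of $Ru^2$ is $O(\alpha)$, so $R(s)u(s)^2\le R(t)u(t)^2e^{(t-s)/(4T)}$ for $s\le t$. This proves (ii). In particular $\|w\|+\|\dot w\|\lesssim Ru^2$, and (iii) follows, since $\langle y_0,x\rangle=R^2\kappa\ge KR^2u^2$ and $K$ is large.

By (4.7), for all $t<t'$,
$$\begin{aligned}\langle y_0,x-x'\rangle&=R\kappa(R-kR')+RR'u\Delta k,\\ \langle y_0',x'-x\rangle&=R'\kappa'(R'-kR)-RR'u'\Delta k.\end{aligned}\tag{4.9}$$
By (i), $|r'-r|\lesssim\alpha\Delta$. For $\Delta\ge\frac1{10}$, both $kR'/R$ and $kR/R'$ are therefore at most $e^{-\Delta^2/4}\le e^{-1/400}$. By (ii) and (4.7),
$$|\langle w,x'\rangle|\lesssim Ru^2R'e^{-\Delta}\lesssim R^2u^2.$$
Also $|\langle w,x\rangle|\lesssim R^2u^2$. Finally, $R\le2R'$ gives $|\langle w',x'-x\rangle|\lesssim R'^2u'^2$. Since $K$ is large, (iv) follows. □

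**Lemma 4.4.** *If (Mon) fails, then for every $L>0$ there is a $\frac1L$-cocoercive operator $A$ on $C=H=L^2(\mathbb R)$, with $A0=0$, for which (1.2) has a trajectory with $\|x(t)\|\to\infty$.*

*Proof.* Let $Y(t)=1+\int_0^t\eta^2/(1+s)\,ds$, so that $Y\to\infty$. Define
$$\varphi_0=\frac{\psi}{(1+t_j)Y(t_j)}\ \text{ on }I_j,\qquad\varphi_0=0\ \text{ elsewhere},\qquad f=\varphi_0+|\dot\varphi_0|.$$
On $I_j$ we have $1+t\asymp1+t_j$ and $Y(t)\asymp Y(t_j)$. Since $\dot\psi=-\eta$, the gains of $\varphi_0$ are non-negative, and their sum is $\gtrsim\int_0^\infty\dot Y/Y=\infty$. Moreover $f\lesssim1/(1+t)$. Since $\int_{I_j}\psi^2\le T^2\int_{I_j}\eta^2$,
$$\int_0^\infty(1+t)f^2\lesssim\int_0^\infty\dot Y/Y^2\le1.$$

Let $t_0=2/\alpha$, and choose $N>0$ with $f^2\le\frac\alpha2N(t+t_0)^{-2}$. Define $U>0$ by
$$U(t)^2=N(t+t_0)^{-2}+2\int_t^\infty f^2.$$
Then $U$ is bounded and square integrable, and $f^2\le-U\dot U\le\alpha U^2$. For small $\varepsilon>0$, the pair $u=\varepsilon U$, $\varphi=\alpha\varepsilon\varphi_0$ is therefore admissible on $[0,\infty)$. In addition, $u$ is decreasing and
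$$\varphi+|\dot\varphi|\le\alpha v,\qquad v:=(-u\dot u)^{1/2}.$$
We claim that, for all $t<t'$,
$$\langle y'-y,x'-x\rangle\ge L^{-1}\|y'-y\|^2.\tag{4.10}$$

**Case 1:** $\Delta\ge\frac1{10}$. Add the two inequalities in Lemma 4.3(iv) and use $u\ge u'$. The left-hand side of (4.10) is then $\gtrsim K(\|y\|^2+\|y'\|^2)$, which suffices.

**Case 2:** $\Delta<\frac1{10}$. All values of $R$ on $[t,t']$ are comparable, and $\int_t^{t'}u\asymp\Delta$. Put $V=((u-u')\Delta)^{1/2}$. Monotonicity of $u$, the Cauchy–Schwarz inequality and $|\dot u|\le\alpha u$ give, respectively,
$$\int_t^{t'}u^2\lesssim u\Delta,\qquad\int_t^{t'}v\lesssim V,\qquad(u-u')^2\lesssim\alpha V^2.$$
By Lemma 4.3(iii),
$$\|y'-y\|^2\lesssim R^2(u^2\Delta^2+\alpha V^2).\tag{4.11}$$
Adding the identities (4.9), we find
$$\langle y_0'-y_0,x'-x\rangle=RR'\big((\kappa+\kappa')(1-k)+kV^2\big)+(R'\kappa'-R\kappa)(R'-R).$$
The first term is $\gtrsim R^2(Ku^2\Delta^2+V^2)$. For the second, note that $|\dot r|\lesssim Ku^2+v$ and $|\dot\kappa|+\kappa|\dot r|\lesssim\alpha(Ku^2+v)$. So its absolute value is $\lesssim\alpha R^2(Ku\Delta+V)^2$. As $\alpha K^2$ is small,
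$$\langle y_0'-y_0,x'-x\rangle\gtrsim R^2(Ku^2\Delta^2+V^2).\tag{4.12}$$

It remains to estimate the contribution of $w$. Fix $\tau\in[t,t']$ and $s\le\tau$. On $[t,t']$, put $\Theta=\sigma(\cdot)-\sigma(s)$. By (4.7), $\langle c_2(\sigma(s)),x(\cdot)\rangle=R(\cdot)\Theta^2k(\Theta)$, and this function has derivative $O(R\dot\sigma|\Theta|)$. Furthermore,
$$|\Theta|\le\Delta+\sigma(\tau)-\sigma(s)\lesssim\Delta+u\cdot(\tau-s)e^{\alpha(\tau-s)}.$$
Integrating over $[t,t']$ and applying Lemma 4.3(ii), we obtain
$$|\langle w(\tau),x'-x\rangle|+|\langle\dot w(\tau),x'-x\rangle|\lesssim R^2u(\tau)^2\Delta(\Delta+u).$$
If $\Delta\ge u$, use the bound on $w$ at $\tau=t$ and $\tau=t'$. If $\Delta<u$, integrate the bound on $\dot w$. Either way,
$$|\langle w'-w,x'-x\rangle|\lesssim R^2u^2\Delta^2.$$
Since $K$ is large and $\alpha$ is small, this estimate, (4.11) and (4.12) prove (4.10).

By Lemma 4.3(iii), we also have $\langle y,x\rangle\ge L^{-1}\|y\|^2$. So the map that fixes $0$ and sends $x(t)$ to $x(t)-\frac2Ly(t)$ is nonexpansive. Extend it to a nonexpansive map $\mathcal T$ on $H$. Then $A=\frac L2(I-\mathcal T)$ is $\frac1L$-cocoercive, $A0=0$ and $Ax(t)=y(t)$. □

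In the quasi-monotone case, the next lemma takes the place of Lemma 2.2.

**Lemma 4.5.** *Let $x,y:\mathbb R\to H$ be continuous, with $y\ne0$ and $\langle y,x\rangle\ge0$ everywhere. For $\ell>0$, put $\nu=y/\|y\|$ and $\rho=\ell\|y\|$. Suppose that every pair $t<t'$ satisfies $\ell\|y-y'\|\le\frac18\|x-x'\|$ and at least one of the following:*

(N) *$\min\{\langle\nu,x-x'\rangle,\langle\nu',x-x'\rangle\}\ge\frac12\|x-x'\|>0$;*

(F) *$\|x-x'\|>2(\rho+\rho')$, and either $\langle\nu,x-x'\rangle\ge\rho'$ or $\langle\nu',x'-x\rangle\ge\rho$.*

*Suppose also that on each side of every $t$ there is an $s$ with $\|x(s)-x(t)\|\ge\rho(t)$. Then there is a quasi-monotone $\frac{10}\ell$-Lipschitz $A:H\to H$ with $Ax(t)=y(t)$ for all $t$ and $\langle Az,z\rangle\ge0$ for all $z$.*

*Proof.* Consider the discs
$$\mathcal D_t=\{z:\langle\nu(t),z-x(t)\rangle=0,\ \|z-x(t)\|<\rho(t)\}.$$
The hypotheses give
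$$|\rho-\rho'|\le\tfrac18\|x-x'\|,\qquad\max\{\rho,\rho'\}\|\nu-\nu'\|\le2\ell\|y-y'\|\le\tfrac14\|x-x'\|.\tag{4.13}$$
Let $z\in\mathcal D_t$ and $z'\in\mathcal D_{t'}$. Under (N),
$$\langle\nu,z-z'\rangle=\langle\nu,x-x'\rangle+\langle\nu-\nu',x'-z'\rangle\ge\tfrac14\|x-x'\|.$$
Under (F), $\|z-z'\|\ge\frac12\|x-x'\|$, and at least one of $\langle\nu,z-z'\rangle$ and $\langle\nu',z'-z\rangle$ is non-negative. In both cases $0<\|x-x'\|\le4\|z-z'\|$, so the discs are disjoint.

Let $\mathcal U$ be their union, and define
$$Az=\ell^{-1}\big(\rho(t)-\|z-x(t)\|\big)\nu(t)\ \text{ for }z\in\mathcal D_t,\qquad Az=0\ \text{ for }z\notin\mathcal U.$$
For points of distinct discs, we have just shown that $\langle Az,z'-z\rangle$ and $\langle Az',z-z'\rangle$ are not both positive. This is trivial for two points of one disc, or if one point lies outside $\mathcal U$. Hence $A$ is quasi-monotone. Also $Ax(t)=y(t)$, and $\langle Az,z\rangle\ge0$ because $\langle\nu,z\rangle=\langle\nu,x\rangle\ge0$ on $\mathcal D_t$.

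For two points of $\mathcal U$, (4.13) gives
$$\ell\|Az-Az'\|\le|\rho-\rho'|+\|z-z'\|+\|x-x'\|+\rho\|\nu-\nu'\|\le7\|z-z'\|.$$
Now let $z\in\mathcal D_t$ and $d=\ell\|Az\|=\rho-\|z-x\|$. To finish the Lipschitz estimate, it suffices to show that every $\tilde z$ with $\|\tilde z-z\|\le d/10$ lies in $\mathcal U$.

Let $t_-<t<t_+$ be the nearest times with $\|x(t_\pm)-x\|=d/2$. The pairs $(t_-,t)$ and $(t,t_+)$ violate (F), so they satisfy (N). With (4.13), this gives
$$\pm\langle\nu(t_\pm),z-x(t_\pm)\rangle\ge d/8.$$
Consequently $\langle\nu(s),\tilde z-x(s)\rangle=0$ for some $s\in(t_-,t_+)$. For this $s$,
$$\|\tilde z-x(s)\|\le\rho-d+\tfrac d{10}+\tfrac d2<\rho-\tfrac d{16}\le\rho(s).$$
Thus $\tilde z\in\mathcal D_s$. □

**Lemma 4.6.** *If (Qua) fails, then for every $L>0$ there is a quasi-monotone $L$-Lipschitz operator on $C=H=L^2(\mathbb R)$, with $0\in S_M$, for which (1.2) has a trajectory with $\|x(t)\|\to\infty$.*

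*Proof.* Choose $z_n\ge0$ with $\sum z_n^2<\infty$ and $\sum z_n\eta_n=\infty$. The function $U(t)=\sum_nz_ne^{-\alpha|t-n|}$ is positive, bounded and square integrable on $\mathbb R$. It satisfies $|\dot U|\le\alpha U$ and $\int_0^\infty U|\eta|=\infty$.

On $[s_j,t_j]$, let $p_j(t)=-\int_{s_j}^t\operatorname{sgn}\eta$, and let $\chi_j$ be the greatest convex minorant of $p_j$. Then $\varphi_j=p_j-\chi_j$ is non-negative, $2$-Lipschitz and zero at both ends. Integration by parts gives
$$-\int_{I_j}\eta\dot\varphi_j=\int_{I_j}|\eta|-\int_{I_j}\dot\psi\dot\chi_j=\int_{I_j}|\eta|+\int_{I_j}\psi\,d\dot\chi_j\ge\int_{I_j}|\eta|.$$
Put $u=\varepsilon U$. Put $\varphi=\varepsilon_1U(s_j)\varphi_j$ on $I_j$, and $\varphi=0$ elsewhere. Since $U\asymp U(s_j)$ on $I_j$, this pair is admissible on $\mathbb R$ if first $\varepsilon$ and then $\varepsilon_1$ are chosen small. We verify the hypotheses of Lemma 4.5 with $\ell=10/L$.

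**Case 1:** $\Delta<\frac1{10}$. Let $X=\int_t^{t'}R\dot\sigma$. On $[t,t']$, the vector $\dot x/(R\dot\sigma)=c_1(\sigma)+O(\alpha)$ lies within $\frac{\sqrt3}{10}+O(\alpha)\le\frac14$ of both $-\nu$ and $-\nu'$. Hence
$$\tfrac34X\le\min\{\langle\nu,x-x'\rangle,\langle\nu',x-x'\rangle\}\le\|x-x'\|\le\tfrac54X,$$
which proves (N). By Lemma 4.3(iii), $\|y-y'\|\lesssim\alpha X$, so $\ell\|y-y'\|\le\frac18\|x-x'\|$.

**Case 2:** $\Delta\ge\frac1{10}$. Here $\|x-x'\|\ge\sqrt{1-k^2}\max\{R,R'\}$, while $\|y\|+\|y'\|\lesssim\alpha\max\{R,R'\}$. So $\ell\|y-y'\|\le\frac18\|x-x'\|$ and $\|x-x'\|>2(\rho+\rho')$.

Suppose that $\langle\nu,x-x'\rangle<\rho'$. Since $\|y\|\le2Ru$ and $\|y'\|\le2R'u'$, Lemma 4.3(iv) gives
$$c_*KRu+R'\Delta k<4\ell R'u'.$$
We may assume $c_*K\ge12\ell$. Then $Ru\le R'u'$ and $\Delta k<4\ell u'$. The second inequality of Lemma 4.3(iv), with $R\le2R'$, now yields
$$\langle\nu',x'-x\rangle\ge\tfrac12(c_*K-8\ell)R'u'\ge2\ell Ru\ge\rho.$$
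This proves (F).

Finally, let $s=t\pm1/\alpha$. If the pair formed by $s$ and $t$ falls under Case 2, then $\|x(s)-x(t)\|\ge\rho(t)$. If it falls under Case 1, then $X\gtrsim R(t)u(t)/\alpha$, and the same conclusion holds. Lemmas 4.3 and 4.5 complete the proof. □

**Lemma 4.7.** *Suppose that $\theta$ and $\gamma$ have a common period, and that $\eta$ is not almost everywhere zero. Then for every $L>0$ there is a pseudo-monotone $L$-Lipschitz operator on $C=H=\mathbb R^2$, with $S=S_M=\{0\}$, for which (1.2) has a non-constant periodic trajectory.*

*Proof.* Take a period $T_0>T$ and an interval $I_j$. Let $\varphi$ be the $T_0$-periodic repetition of $\psi1_{I_j}$. By (3.4), $g=-\int_0^{T_0}(a\varphi+b\dot\varphi)>0$. In this proof, constants may also depend on $\varphi$ and $T_0$.

Identify $\mathbb R^2$ with $\mathbb C$ and fix a small $\alpha>0$. For constants $u\in(0,\alpha)$ and $\mu$, put $h=u(\alpha\varphi+\mu-i)$, and define $r$ and $\sigma$ by (4.8). Then $x=e^{r+i\sigma}$ and $y=hx$ satisfy $\dot x+ay+b\dot y=0$.

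The quantity $(r+i\sigma)(T_0)/u$ extends smoothly in $(u,\mu)$ to $u=0$, where it equals $\alpha g-\mu\Lambda(T_0)+i\Lambda(T_0)$. By the implicit function theorem, $r(T_0)=0$ along a continuous branch $\mu(u)$ that tends to $\alpha g/\Lambda(T_0)>0$ as $u\to0$. Choose a small $u$ on this branch for which $2\pi/\sigma(T_0)$ is an integer. Then $x$ is periodic, $\dot\sigma\asymp u$ and $\dot r=O(\alpha u)$.

We may therefore write $r=r_0(\sigma)$ and $\alpha\varphi+\mu=f_0(\sigma)$. The functions $r_0$ and $f_0$ are $2\pi$-periodic, with Lipschitz constants $O(\alpha)$ and $O(\alpha/u)$ respectively. The values of $f_0$ lie in an interval $[\mu,\mu_1]$ with $\mu_1=O(\alpha)$.

For $z=e^{r+i\sigma}$, let $f(z)$ be the projection onto $[\mu,\mu_1]$ of
$$f_0(\sigma)+\frac\alpha u\big(r-r_0(\sigma)\big),\tag{4.14}$$
and let $f(0)=\mu$. Then $f=\mu$ near $0$. The operator $Az=u(f(z)-i)z$ has Lipschitz constant $O(\alpha)$, which is at most $L$ for small $\alpha$. It vanishes only at $0$, and $Ax(t)=y(t)$.

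For pseudo-monotonicity it suffices to show that, for $v\ne0$, the function
$$s\mapsto\langle A(z+sv),v\rangle=uf(z+sv)\langle z+sv,v\rangle-u\langle iz,v\rangle$$
is strictly increasing near each of its zeros. We may place the zero at $s=0$. The case $z=0$ is clear.

If $z\ne0$, then $v$ is a real multiple of $(1+if(z))z$, and by symmetry we may take the multiple positive. Near $s=0$, the factor $\langle z+sv,v\rangle$ is positive and strictly increasing. The coordinates of $z+sv$ satisfy $dr/ds>0$ and $|d\sigma/ds|\le2\mu_1\,dr/ds$. So (4.14) has derivative at least $\frac\alpha u(1-O(\alpha))\,dr/ds>0$. Hence $f(z+sv)$ is positive and non-decreasing near $s=0$, as required. □

### 4.3. The characterizations

The parameters are subject to the standing assumptions of Section 3.

**Theorem 4.8.** *The following statements are equivalent.*

(i) *(Mon) holds.*

(ii) *For every $H$, with $C=H$, and every monotone Lipschitz $A$ with $S\ne\emptyset$, each trajectory of (1.2) converges weakly to a point of $S$.*

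(iii) *For some $L>0$, all trajectories are bounded for every $\frac1L$-cocoercive $A$ on $C=H=L^2(\mathbb R)$ with $A0=0$.*

*If $M<2m$, the equivalence remains true when $C$ in (ii) ranges over all nonempty closed convex sets. In either form, (ii) holds with $\|x-P_C(x-Ax)\|=o(t^{-1/2})$ whenever (i) does.*

*Proof.* Lemma 4.1 gives (i)⇒(ii) and the rate. The implication (ii)⇒(iii) is immediate. Lemma 4.4 gives (iii)⇒(i). □

**Theorem 4.9.** *Fix $L>0$ satisfying (3.5), and consider the following statements.*

(i) *(Qua) holds.*

(ii) *For all $H$, $C$ and $A$ satisfying (a.), (b.) and (d.), each trajectory of (1.2) is bounded.*

(iii) *For all $H$, $C$ and $A$ satisfying (a.)–(d.), each trajectory converges weakly to a point of $S_M$.*

*Then (i)⇔(ii)⇒(iii). If $\theta$ and $\gamma$ have a common period, all three are equivalent to $\eta=0$ almost everywhere, even when (iii) is restricted to pseudo-monotone operators on $C=H=\mathbb R^2$.*

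*Proof.* Lemma 4.2 shows that (i) implies (ii) and (iii). Lemma 4.6 gives (ii)⇒(i). In the periodic case, the operator of Lemma 4.7 satisfies (a.)–(d.). So (iii) forces $\eta=0$ almost everywhere, which implies (i). □

## 5. EXAMPLES AND ILLUSTRATIONS

**Example 5.1** (Question 1). Let $\theta=0$ and $0<c<\frac1{4L}$. On $[n,n+1)$, take
$$\gamma(t)=\gamma_n=c\Big(1+\frac{(-1)^n}{(\log(n+4))^{1/3}}\Big).$$
These steps converge to $c$. By [13], the iteration (1.1) converges weakly for every solvable monotone $L$-Lipschitz problem. By Lemma 3.2(iii), however, (Mon) fails. So (1.2) has an unbounded trajectory for some $\frac1L$-cocoercive $A$ with $A0=0$.

Requiring the operator to be nonvanishing does not help. On $H\times\mathbb R$, take $C=H\times[0,\infty)$ and the operator $(z,s)\mapsto(Az,1)$. Then $(0,0)\in S$, and $(x(t),0)$ is an unbounded trajectory.

**Example 5.2** (Question 3). Let $\theta=0$ and $c>0$, and take $\gamma(t)=c\big(1+\frac14(-1)^n(n+2)^{-1/4}\big)$ on $[n,n+1)$. We may take $M<2m$. By Lemma 3.2(iii), (Mon) holds and (Qua) fails. Hence all trajectories converge weakly for every solvable monotone Lipschitz problem. Yet for every $L>0$, some quasi-monotone $L$-Lipschitz problem with a Minty solution has an unbounded trajectory.

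**Example 5.3.** Let $\theta$ be constant and $\gamma(t)=c(1+\varepsilon\sin\Omega t)$, with $0<\varepsilon<1$ and $\Omega>0$. By Lemma 3.2(ii), both conditions reduce to $\dot\gamma(t-1)\le\gamma(t)$, that is, to
$$\varepsilon^2\big(1+\Omega^2-2\Omega\sin\Omega\big)\le1.$$
Similarly, take $\lambda(t)=2+\sin\Omega t$ in (1.3). All trajectories converge weakly, for all monotone Lipschitz operators with a zero, if and only if $\dot\lambda+\lambda\ge0$, that is, $\Omega\le\sqrt3$. Thus the constant $-1$ in the condition of Attouch and Svaiter cannot be lowered, even for cocoercive operators and smooth periodic $\lambda$.

**Remark 5.4.** The restrictions $M<2m$ and (3.5) enter only in the sufficiency proofs, and we do not claim that they are optimal. The operator of Lemma 4.6 need not satisfy (c.). For non-periodic parameters, we have therefore shown that (Qua) is necessary for statement (ii) of Theorem 4.9, but not for statement (iii). We have also not determined the exact conditions in a fixed finite dimension, apart from the periodic case of Theorem 4.9.
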